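# Rates of Convergence for Data Augmentation with an Arbitrary Prior

Claude

*Autonomous unpublished manuscript*

**Summary.** We bound the convergence time of Data Augmentation uniformly over all priors, for data generated by the Bayesian model. We treat finite sample spaces, with the true law in a compact set of strictly positive, identified laws, and identifiable regular exponential families on compact parameter sets. If the ratio of missing to observed information is uniformly below 1, then for every prior the chain converges from all starting points in $O(\log n)$ steps, with high probability. If the ratio exceeds 1 for one pair of parameter values, some prior requires exponential time. For typical starting points we find the sharp exponent of the prior-free rate of convergence. For models of any dimension with bounded likelihood ratios, the same threshold governs whether $O(\log n)$ steps give statistical accuracy.

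Key phrases. Data Augmentation, Gibbs Sampler, Missing Information, Mixing Time.

AMS Subject Classifications. 60J22, 62F15.

## 1. Introduction.

The Data Augmentation algorithm of Tanner and Wong [TW] reduces Bayesian inference from incomplete data to Bayesian inference from complete data. It alternately imputes the missing data given the parameter, and draws the parameter given the completed data. The reduction makes sense for any prior. Its cost is the number of iterations required.

Rosenthal [R] showed that $O(\log n)$ iterations suffice, from any starting point, for $n$ imperfectly observed tosses of a coin, and in some cases of a die. His prior is uniform, and his closing remark extends the result to priors comparable to conjugate ones. Later theory also depends on the shape of the prior. The large-sample analyses of [SR], [K] and [AZ] rest on a normal approximation to the posterior. In particular, Ascolani and Zanella [AZ] obtain bounded mixing times from warm starts in a wide class of hierarchical models, when the prior has a positive continuous density near the truth. Recent results such as [LZ] and [J] concern Gaussian, Laplace or Dirichlet priors.

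In this paper we ask what remains true when nothing is assumed about the prior. It may be discrete, singular or multimodal, may be carried by a union of submodels, and may change with $n$. The posterior then need not be unimodal or have any limiting shape. We do assume that the data come from the model, and our bounds hold with high probability over the data, whereas those of [R] hold for fixed data proportions.

Two numbers govern the answer. The first, $\kappa^*$, is the largest ratio of missing to observed Kullback–Leibler information over pairs of parameter values. The second, $\kappa\le\kappa^*$, is the same ratio for nearby pairs. In a smooth model $\kappa=\rho/(1-\rho)$, where $\rho$ is the fraction of missing information of [DLR]. Our first two results hold for finite sample spaces, with the truth in a compact set of strictly positive, identified laws. They also hold for identifiable exponential families with nonsingular observed information on a compact parameter set.

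1. If $\kappa^*<1$, then for every prior the chain converges from all starting points within $C\log n+k$ steps, except with probability $k^{-1/\kappa+o(1)}+O(1/n)$. If the ratio exceeds 1 for a single pair, there is a prior for which the time is exponential in $n$. For a normal mean with missing coordinates, the threshold is exactly that half of the information is missing.
2. If only $\kappa<\infty$, then for every prior the expected distance to the posterior after $k$ steps from a typical point is at most $k^{-1/\kappa+o(1)}+O(1/n)$, and the exponent is sharp. Thus the familiar rate $\rho^k$ has the prior-free counterpart $k^{-(1-\rho)/\rho}$. A polynomial bound also holds from the maximum likelihood estimate.

The constants here must grow exponentially with the dimension. Our third result is free of the dimension.

3. On any sample space, for any model with bounded likelihood ratios and $\kappa^*<1$, and for every prior and starting point, $O(\log n)$ steps estimate the truth at the rate given by the metric entropy of the model. For Hölder classes this is the minimax rate.

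We do not settle the case $\kappa^*=1$.

The threshold has two relatives outside the literature on Data Augmentation. A subgaussian measure convolved with a Gaussian satisfies a logarithmic Sobolev inequality if the Gaussian is the wider of the two [WW], and may fail to do so if it is the narrower [BJPR]. Also, projected gradient descent loses a factor of two in its contraction rate when the constraint set is not convex [ORS].

The paper is organized as follows. Section 2 defines the algorithm and proves three general lemmas. Section 3 treats finite sample spaces, including the lower bounds. Section 4 treats exponential families, and Section 5 general sample spaces.

## 2. Preliminaries.

Let $\{P_\theta:\theta\in\Theta\}$ be a dominated, measurable family of laws on a standard Borel space $\mathcal X$, and let $\nu$ be a prior on $\Theta$. Draw $\theta^*$ from $\nu$, and then $X_1,\dots,X_n$ independently from $P_{\theta^*}$. We observe only $Y_i=\phi(X_i)$. (When $Y_i$ is a random function of $X_i$, as in [R], regard the pair as the complete datum.) We write $\mathbb P,\mathbb E$ for this joint law, and $\mathbb P_p,\mathbb E_p$ for the law given $\theta^*=p$. Let $\pi$ be the posterior given $\vec Y$. For $h\ge0$,

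$$\mathbb E\int h(\theta,\vec Y)\,\pi(d\theta)=\mathbb E\,h(\theta^*,\vec Y).\tag{1}$$

Once the data are fixed, we consider only parameter values of positive likelihood. Let $Q_\theta$ be the conditional law of $\vec X$ given $\vec Y$ under $\theta$, and let $\bar Q=\int Q_\theta\,\pi(d\theta)$. From $\theta$, the algorithm draws $\vec x$ from $Q_\theta$, and then draws a new parameter from the posterior given $\vec x$. The second half-step carries $\bar Q$ to $\pi$.

Call the resulting kernel $K$, and let $\|\cdot\|$ be total variation distance. We use three measures of convergence, all functions of the data:

$$T=\min\Big\{k:\sup_\theta\|K^k(\theta,\cdot)-\pi\|\le\tfrac14\Big\},\qquad d_k=\int\|K^k(\theta,\cdot)-\pi\|\,\pi(d\theta),$$

and the relaxation time $\tau$, defined so that $1-1/\tau$ is the norm of $K$ on mean-zero functions in $L^2(\pi)$. Distances to $\pi$ are non-increasing in $k$, and are at most $2^{-\lfloor k/T\rfloor}$.

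Write $P^Y_\theta$ for the law of $Y_1$. For $p\ne\theta$ set

$$I_{\rm obs}(p,\theta)=\mathrm{KL}(P^Y_p\,\|\,P^Y_\theta),\qquad I_{\rm mis}(p,\theta)=\int \mathrm{KL}\big(P_\theta(\cdot|y)\,\|\,P_p(\cdot|y)\big)\,P_p^Y(dy).$$

Let $R=I_{\rm mis}/I_{\rm obs}$, with $R=0$ when $I_{\rm obs}=\infty$. The opposite orders of the arguments are deliberate. If the truth is $p$ and we impute from $\theta$, the completed data favour $\theta$ over $p$ by a log likelihood ratio of about $n(I_{\rm mis}-I_{\rm obs})$.

Suppose $\Theta$ is a compact subset of a Euclidean space, and $\Theta_0\subseteq\Theta$ is a closed set of possible true values. Define

$$\kappa=\lim_{\delta\to0}\ \sup\{R(\theta,\theta'):\ \theta\ne\theta'\text{ in }\Theta,\text{ both within }\delta\text{ of one point of }\Theta_0\},$$

$$\kappa^*=\max\Big(\kappa,\ \sup\{R(p,\theta):p\in\Theta_0,\ \theta\in\Theta,\ \theta\neq p\}\Big),$$

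where $\sup\emptyset=0$. When $\Theta_0=\Theta$, we simply have $\kappa^*=\sup R$.

For $0<s\le1$ we use the Rényi divergence

$$D_s(\tilde Q\|Q)=s^{-1}\log\int(d\tilde Q/dQ)^s\,d\tilde Q.$$

It dominates $\mathrm{KL}$, increases with $s$, and adds over independent coordinates. Markov's inequality gives the following. If $D_s(\tilde Q\|Q)\le u$ and $D_s(\tilde Q\|Q')\le u'$, then on a set $A$ with $\tilde Q(A)\ge\frac12$,

$$\tilde Q\le4^{1/s}e^{u}Q\qquad\text{and}\qquad\tilde Q\le4^{1/s}e^{u'}Q'.\tag{2}$$

The next three lemmas hold for fixed data. The first is our main tool. Its point is that the two costs are exchanged: the cost of leaving $Q_\theta$ is charged to $\theta'$, and conversely. A remote value of $\theta$ then enters the bound only through an average.

**Lemma 1.** *Let $u\ge0$ be a function on $\Theta$, and let $\pi(B)\ge\frac12$. Suppose that for every $\theta$ and every $\theta'\in B$ there is a law $\tilde Q$ with*

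$$D_s(\tilde Q\|Q_\theta)\le u(\theta'),\qquad D_s(\tilde Q\|Q_{\theta'})\le u(\theta).$$

*Then $\tau\le17\cdot4^{1/s}\int e^u\,d\pi$.*

**Proof.** For $g\in L^2(\bar Q)$, let $f(\theta)$ and $v(\theta)$ be the mean and variance of $g$ under $Q_\theta$. Integrate the inequality

$$(f(\theta)-f(\theta'))^2\le2(g-f(\theta))^2+2(g-f(\theta'))^2$$

against $\tilde Q$ over the set $A$ of (2). This gives

$$(f(\theta)-f(\theta'))^2\le4\cdot4^{1/s}\big(e^{u(\theta')}v(\theta)+e^{u(\theta)}v(\theta')\big).$$

Now integrate $\theta$ against $\pi$, and $\theta'$ against $\pi(\cdot|B)\le2\pi$. We obtain

$$\mathrm{Var}_\pi f\le16\cdot4^{1/s}\int e^u d\pi\int v\,d\pi.$$

Since $\mathrm{Var}_{\bar Q}\,g=\mathrm{Var}_\pi f+\int v\,d\pi$, it follows that $\mathrm{Var}_\pi f\le(1-1/\tau_0)\mathrm{Var}_{\bar Q}\,g$, where $\tau_0$ is the claimed bound. Finally, $K$ is the composition of the map $g\mapsto f$ with its adjoint (see [LWK]). Its norm on mean-zero functions is therefore at most $1-1/\tau_0$. ∎

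**Lemma 2.** *If $\|Q_\theta-Q_{\theta'}\|\le1-\epsilon$ for all $\theta,\theta'\in G$, then $d_k\le4\pi(G^c)+(1-\epsilon)^{k/2}$.*

**Proof.** Start two chains independently from $\pi$. Couple their imputations maximally at each step, and keep the chains together once the imputations agree. Given the starting point of the first chain, the second is stationary. So $d_k$ is at most the probability that they have not met by time $k$.

The expected number of times $j<k$ at which either chain is outside $G$ is at most $2k\pi(G^c)$. Thus, except with probability $4\pi(G^c)$, both are in $G$ at least $k/2$ times. By the strong Markov property, the first $\lceil k/2\rceil$ such occasions all fail with probability at most $(1-\epsilon)^{k/2}$. ∎

**Lemma 3.** *Let $t\ge0$ be a function on $\Theta$ with $\int e^t d\pi\le e^\Lambda$. Let $\pi(B)>0$ and $0<\lambda<1$, and suppose that*

$$\mathrm{KL}(Q_\theta\|Q_{\theta'})\le\lambda t(\theta)+b\qquad\text{for all }\theta\text{ and all }\theta'\in B.$$

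*Then for every $\theta_0$, the entropies $H_k=\mathrm{KL}(K^k(\theta_0,\cdot)\|\pi)$ satisfy*

$$H_1\le\sup_{\theta'\in B}\mathrm{KL}(Q_{\theta_0}\|Q_{\theta'})-\log\pi(B),\qquad H_{k+1}\le\lambda H_k+\lambda\Lambda+b-\log\pi(B).$$

**Proof.** Let $\mu_k=K^k(\theta_0,\cdot)$. By data processing and convexity,

$$H_{k+1}\le\int\mathrm{KL}(Q_\theta\|\bar Q)\,\mu_k(d\theta)\qquad(k\ge0).$$

Since $\bar Q\ge\pi(B)\int Q_{\theta'}\,\pi(d\theta'|B)$, convexity also gives

$$\mathrm{KL}(Q_\theta\|\bar Q)\le\sup_{\theta'\in B}\mathrm{KL}(Q_\theta\|Q_{\theta'})-\log\pi(B).$$

It remains to apply the Donsker–Varadhan inequality

$$\int t\,d\mu_k\le H_k+\Lambda.\tag{3}$$

∎

**Remarks.**

1. Functional inequalities for mixtures are obtained in [CCN] from a uniform bound on the $\chi^2$ divergence between the components. Lemma 1 needs only an average. Taking $s$ small in it is what yields the exact threshold.
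2. Lemma 2 is the coupling of [R, Lemma 2], applied to a pseudo-small set in the sense of [RR]. Stationarity takes the place of a drift condition.

## 3. The case of a finite sample space.

In this section $\mathcal X$ is finite, $\mathcal Y=\phi(\mathcal X)$, and $\Theta$ is any closed set of probability vectors on $\mathcal X$. We let $\Theta_0\subseteq\Theta$ be a closed set of strictly positive vectors. We assume that each $p\in\Theta_0$ is *identified*, meaning that $P^Y_\theta\ne P^Y_p$ for all other $\theta\in\Theta$. The prior may charge all of $\Theta$, including vectors with zero entries.

**Theorem 4.** *Let $\kappa<\kappa'<\infty$. There are $C,c>0$, depending only on $\phi,\Theta,\Theta_0$ and $\kappa'$, such that the following hold for every prior $\nu$ on $\Theta$, all $n\ge2$ and all $k\ge1$.*

*(a) $\mathbb E[\,d_k\,;\ \theta^*\in\Theta_0]\le C(k^{-1/\kappa'}+1/n)$.*

*(b) If $\hat\theta$ maximizes the likelihood over $\Theta$, then*

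$$\mathbb E\big[\,\|K^k(\hat\theta,\cdot)-\pi\|\,;\ \theta^*\in\Theta_0\big]\le C(k^{-c}+1/n).$$

*(c) If $\kappa^*<1$, then*

$$\mathbb P\big(T>C\log n+k\ \text{ or }\ \tau>k\,;\ \theta^*\in\Theta_0\big)\le C(k^{-1/\kappa'}+1/n).$$

Neither the threshold nor the exponent $1/\kappa$ can be improved.

**Theorem 5.** *(a) Suppose $R(p,\theta)>1$ for some $p\in\Theta_0$ and $\theta\in\Theta$, and let $\nu$ be uniform on $\{p,\theta\}$. Then $\mathbb P_p(T\ge e^{cn})\to1$ for some $c>0$.*

*(b) Suppose $\Theta_0=\Theta$ and $0<\kappa'<\kappa$. There is $c>0$ such that, for every $k$,*

$$\limsup_{n\to\infty}\ \sup_\nu\ \mathbb P\big(d_k\ge\tfrac16\text{ and }\tau>k\big)\ge c\,k^{-1/\kappa'}.$$

*If $\kappa=\infty$, the right side may be replaced by a positive constant.*

To prove Theorem 4 we measure how badly each $\theta$ fits the data, by a statistic which does not involve the prior. Identity (1) then turns a sampling bound on this statistic into a posterior bound, for all priors at once. Below, $C$ and $c$ may change from line to line.

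**Lemma 6.** *Let $a>\kappa$. There are constants $s,\delta,C>0$, a statistic $t(\theta)\ge0$ which is a decreasing function of the likelihood of $\theta$, and a set $\mathcal G$ of data sets with $\mathbb P_p(\mathcal G)\ge1-C/n$ for all $p\in\Theta_0$, such that:*

*(i) $\mathbb E_\theta\,e^{t(\theta)}\le C$ for all $\theta\in\Theta$ and all $n$.*

*(ii) On $\mathcal G$, if $t(\theta),t(\theta')\le\delta n$, then there are laws $Q^r$, $0\le r\le1$, with $Q^0=Q_\theta$, $Q^1=Q_{\theta'}$ and*

$$D_s(Q^r\|Q^{r'})\le a\,(r-r')^2\Big(\sqrt{t(\theta)}+\sqrt{t(\theta')}\Big)^2.$$

*(iii) If $a<1$ and $\kappa^*<1$, there are also $\lambda<1$ and $\delta'\in(0,\delta]$ such that on $\mathcal G$, for all $\theta$ and all $\theta'$ with $t(\theta')\le\delta'n$,*

$$D_s(Q_\theta\|Q_{\theta'})\le\min\Big\{Cn,\ \lambda\Big(\sqrt{t(\theta)}+\sqrt{t(\theta')}\Big)^2\Big\}.$$

**Proof.** Choose $\beta<1$ and $s>0$ with $(1+s)\kappa/\beta<a$. In case (iii) require also that $\kappa^*/\beta<1$. Let $\gamma$ be the empirical distribution of the $Y_i$, and set

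$$t(\theta)=\beta n\,\mathrm{KL}(\gamma\|P_\theta^Y).$$

Agrawal [A] proved that $\mathbb E_\theta\,e^{t(\theta)}\le(1-\beta)^{-(|\mathcal Y|-1)}$ for every $\theta$ and $n$. This is (i).

Let $\mathcal G$ be the event that $|\gamma-P^Y_p|\le\eta$ for some $p\in\Theta_0$, where $\eta>0$ is a small constant. Its probability is as claimed, by Chebyshev's inequality. Fix data in $\mathcal G$ and such a $p$.

For (ii), let $o(1)$ denote quantities tending to zero with $\delta$ and $\eta$, uniformly in everything else. By compactness and identification, $t(\theta)\le\delta n$ implies $|\theta-p|=o(1)$.

Let $Q^r$ impute each $X_i$ independently from $(1-r)P_\theta(\cdot|Y_i)+rP_{\theta'}(\cdot|Y_i)$. If probability vectors $v,v'$ are close to a vector $w$ whose entries are bounded below, Taylor's formula gives

$$\mathrm{KL}(v\|v')=(\tfrac12+o(1))\sum_x\frac{(v_x-v'_x)^2}{w_x},\qquad D_s(v\|v')=(1+s+o(1))\,\mathrm{KL}(v\|v').$$

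Applied to the conditional laws, this shows that

$$D_s(Q^r\|Q^{r'})=(1+s+o(1))(r-r')^2\,n\,I_{\rm mis}(\theta,\theta').$$

Applied to the laws on $\mathcal Y$, together with the triangle inequality, it shows that

$$\beta n\,I_{\rm obs}(\theta,\theta')\le(1+o(1))\Big(\sqrt{t(\theta)}+\sqrt{t(\theta')}\Big)^2.$$

Also $I_{\rm mis}(\theta,\theta')\le(\kappa+o(1))I_{\rm obs}(\theta,\theta')$. So (ii) holds for small $\delta$ and $\eta$. It remains true if $s$ and $\eta$ are decreased.

For (iii), keep $\delta$ fixed and take $\lambda$ with $\max(a,\kappa^*/\beta)<\lambda<1$. The bound $Cn$ holds because the entries of $\theta'$ are bounded below. If $t(\theta)\le\delta n$, the other bound follows from (ii).

Suppose that $t(\theta)>\delta n$, and now let $o(1)$ tend to zero with $s,\eta$ and $\delta'$. By uniform continuity,

$$n^{-1}D_s(Q_\theta\|Q_{\theta'})=I_{\rm mis}(p,\theta)+o(1)\le\kappa^*I_{\rm obs}(p,\theta)+o(1).$$

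Since $P^Y_p(y)\le(1+o(1))\gamma_y$ and $-\log P^Y_\theta(y)\ge0$, we have

$$I_{\rm obs}(p,\theta)\le(1+o(1))\,\mathrm{KL}(\gamma\|P_\theta^Y)+o(1).$$

As $t(\theta)>\delta n$, these combine to give $D_s(Q_\theta\|Q_{\theta'})\le(\kappa^*/\beta+o(1))\,t(\theta)$. This is at most $\lambda t(\theta)$ once $s,\eta,\delta'$ are small. ∎

**Proof of Theorem 4.** Apply Lemma 6 with $\kappa<a<\kappa'$, taking $a<1$ in case (c). We may assume that $4as\le1$, and that $n$ is large. Set

$$\Lambda=\log\Big(2\int e^t\,d\pi\Big),\qquad B=\{t\le\Lambda\}.$$

Then $\Lambda\ge\log2$ and $\pi(B)\ge\frac12$. By (1) and (i), whatever the prior,

$$\mathbb E\,e^\Lambda\le C,\qquad\mathbb E\,\pi(t>u)\le Ce^{-u}.\tag{4}$$

In (a) and (b), monotonicity in $k$ allows us to assume $k\le n^{2\kappa'/s}$.

(a) Let $u=(\log k)/\kappa'\le\delta n$ and $G=\{t\le u\}$. On $\mathcal G$, for $\theta,\theta'\in G$, the midpoint $Q^{1/2}$ in (ii) has divergence at most $au$ from both ends. By (2), $\|Q_\theta-Q_{\theta'}\|\le1-ce^{-au}$. Lemma 2 and (4) give

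$$\mathbb E[d_k;\mathcal G]\le Ck^{-1/\kappa'}+\exp(-ck^{1-a/\kappa'})\le Ck^{-1/\kappa'}.\tag{5}$$

This proves (a).

(b) Work on $\mathcal G\cap\{\Lambda\le\delta n\}$. By (4), the second event fails with probability at most $Ce^{-\delta n}$. Since $\hat\theta$ minimizes $t$, it lies in $B$. So (ii) gives $D_s(Q_{\hat\theta}\|Q_{\theta'})\le4a\Lambda$ for all $\theta'\in B$.

Since $\bar Q\ge\frac12\int Q_{\theta'}\,\pi(d\theta'|B)$, convexity of $x^{-s}$ gives $D_s(Q_{\hat\theta}\|\bar Q)\le4a\Lambda+\log2$. Hence, for any $w>0$, we have $Q_{\hat\theta}\le w\bar Q$ off a set of $Q_{\hat\theta}$-mass at most $2e^\Lambda w^{-s}$. After the second half-step, the dominated part is at most $w\pi$. Therefore

$$\|K^{k+1}(\hat\theta,\cdot)-\pi\|\le2e^\Lambda w^{-s}+w\,d_k.$$

Take $w=k^{1/(2\kappa')}$ and use (4) and (5). This proves (b) with $c=s/(2\kappa')$.

(c) Choose $L>1$ with $\lambda(1+L^{-1/2})^2\le1-1/L$. Work on $\mathcal G\cap\{L\Lambda\le\delta'n\}$. By (iii), for all $\theta$ and all $\theta'\in B$,

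$$D_s(Q_\theta\|Q_{\theta'})\le(1-1/L)\max\{t(\theta),L\Lambda\}.\tag{6}$$

We check the hypothesis of Lemma 1 with $u=\max(at,\ t-\Lambda)$. If $t(\theta)\le L\Lambda$, take $\tilde Q=Q^r$ from (ii), with

$$r=\frac{\sqrt{t(\theta')}}{\sqrt{t(\theta)}+\sqrt{t(\theta')}}$$

(any $r$ if the denominator vanishes). The two divergences are then at most $at(\theta')$ and $at(\theta)$, as required. If $t(\theta)>L\Lambda$, take $\tilde Q=Q_\theta$. The first divergence is zero, and by (6) the second is at most $t(\theta)-\Lambda$.

Since $a<1$, Jensen's inequality gives $\int e^ud\pi\le e^{a\Lambda}+1$. Thus

$$\tau\le Ce^{a\Lambda}.\tag{7}$$

Next, (6) allows us to apply Lemma 3 with contraction factor $1-1/L$ and $b=L\Lambda$. By (iii), $H_1\le Cn$. So after $C\log n$ steps from any starting point, the law $\mu$ of the chain satisfies $\mathrm{KL}(\mu\|\pi)\le C\Lambda$. Consequently

$$\mu\Big(\frac{d\mu}{d\pi}>w\Big)\le\frac{\mathrm{KL}(\mu\|\pi)+1}{\log w}\le\frac18$$

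for some $w\le e^{C\Lambda}$. The rest of $\mu$ has a density of $L^2(\pi)$ norm at most $\sqrt w$. So after $j$ further steps the distance to $\pi$ is at most $\frac18+\sqrt w\,e^{-j/\tau}$. With (7), this gives

$$T\le C\log n+C\Lambda e^{a\Lambda}.\tag{8}$$

Finally, $\Lambda e^{a\Lambda}\le Ce^{\kappa'\Lambda}$, and $\mathbb P(Ce^{\kappa'\Lambda}>k)\le Ck^{-1/\kappa'}$ by (4). ∎

**Proof of Theorem 5.** (a) Let $\xi=\log(dP_\theta/dP_p)$. Given imputed data $\vec x$, the chain moves to $p$ with probability

$$\big(1+e^{\sum\xi(x_i)}\big)^{-1}\le e^{-s\sum\xi(x_i)},\qquad0<s\le1.$$

Hence $\mathbb E_p\,K(\theta,\{p\})\le(Ee^{-s\xi(X)})^n$, where $Y\sim P_p^Y$ and $X\sim P_\theta(\cdot|Y)$. Now $E\xi(X)=I_{\rm mis}-I_{\rm obs}>0$, so $Ee^{-s\xi(X)}<1$ for small $s$.

It follows that, with probability tending to 1, the chain leaves $\theta$ at an exponentially small rate. On the other hand, $\pi(\{\theta\})\to0$ because $p$ is identified.

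(b) Choose $\kappa''\in(\kappa',\kappa)$, and pairs $p_j\ne\theta_j$ with $|p_j-\theta_j|\to0$ and $R(p_j,\theta_j)\to\kappa$. Define $h$ by $e^{\kappa''h/4}=8k$. Choose $n_j\to\infty$ with $n_jI_{\rm obs}(p_j,\theta_j)\to h$, and let the prior be uniform on $\{p_j,\theta_j\}$. We work under $\mathbb P_{p_j}$, which costs a factor $\frac12$.

Let $\ell$ be the observed log likelihood ratio of $\theta_j$ to $p_j$. By the central limit theorem it converges in law to $N(-h,2h)$. So the event $|\ell|\le1$ has limiting probability at least

$$ch^{-1/2}e^{-h/4}\ge ck^{-1/\kappa'}.$$

The affinity $\alpha=\int\sqrt{dQ_{p_j}\,dQ_{\theta_j}}$ is a product over the observations. By Taylor's formula and the law of large numbers,

$$-\log\alpha=(\tfrac14+o_P(1))\,n_jI_{\rm mis}(p_j,\theta_j).\tag{9}$$

Hence $\alpha\le1/(8k)$ with probability tending to 1.

The inequality used in (a), with $s=\frac12$, bounds the two probabilities of changing state by $e^{\pm\ell/2}\alpha$. Their sum is $1/\tau$. So when $|\ell|\le1$ and $\alpha\le1/(8k)$, we have $\tau\ge2k$ and

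$$d_k=2\pi(\{p_j\})\,\pi(\{\theta_j\})\,(1-1/\tau)^k\ge\tfrac16.$$

If $\kappa=\infty$, take $h=1$ instead. Then $\alpha\to0$ by (9). ∎

We now specialize to the model of [R]. There $\theta$ is a law on $\{1,\dots,m\}$, with $m\ge2$, and an outcome $x$ is reported as $y\in\{1,\dots,m\}$ with known probability $W_{xy}$. The complete data are the pairs $(x,y)$ with $W_{xy}>0$.

**Corollary 7.** *(a) If $W$ is invertible, then for every fixed prior on the closed simplex,*

$$\lim_{k\to\infty}\limsup_{n\to\infty}\mathbb E\,d_k=0.$$

*(b) Let $\Theta=\Theta_0=\{\theta:\min_x\theta_x\ge\delta\}$, where $0<\delta\le1/m$, and suppose that $W_{xx}\ge1-\delta^4/4$ for all $x$. Then $\kappa^*<1$, so Theorem 4(c) applies to every prior on $\Theta$.*

**Proof.** (a) For each nonempty $F\subseteq\{1,\dots,m\}$, let $\Theta_F$ consist of the $\theta$ with $\theta_x\ge\epsilon$ on $F$ and $\theta_x=0$ off $F$. The union of these sets has prior mass $1-\zeta$, where $\zeta\to0$ with $\epsilon$.

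On $\Theta_F$ we have $I_{\rm mis}\le C|p-\theta|^2$ and $I_{\rm obs}\ge c|p-\theta|^2$. So Lemma 6 applies to each $\Theta_F$, on its own sample space. The sets $\Theta_FW$ are disjoint and compact. Let $F$ index the one nearest to $\gamma$, and put $G=\{\theta\in\Theta_F:t(\theta)\le u\}$.

By (1), $\mathbb E\,\pi(G^c)\le\zeta+Ce^{-u}+o(1)$. The data lie in the corresponding set $\mathcal G$ except with probability $\zeta+o(1)$. As in the proof of Theorem 4(a), Lemma 2 gives

$$\limsup_n\mathbb E\,d_k\le5\zeta+Ce^{-u}+(1-ce^{-au})^{k/2}.$$

Let $k\to\infty$, then $u\to\infty$, and then $\epsilon\to0$.

(b) Put $\eta=\delta^4/4$ and $h(x)=\theta_x/p_x\ge\delta$. Bounding $\mathrm{KL}$ by $\chi^2$,

$$I_{\rm mis}(p,\theta)\le\delta^{-2}\,\mathbb E_p\mathrm{Var}_p(h(X)|Y)\le\delta^{-2}\,\mathbb E_p(h(X)-h(Y))^2\le\eta\,\delta^{-4}|\theta-p|_1^2.$$

By Pinsker's inequality,

$$I_{\rm obs}(p,\theta)\ge\tfrac12|(\theta-p)W|_1^2\ge\tfrac12(1-2\eta)^2|\theta-p|_1^2.$$

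Since $\eta\le1/64$, we get $\kappa^*\le\frac12(1-2\eta)^{-2}<1$. ∎

**Remarks.**

1. Some restriction on $\Theta$ is needed in Corollary 7(b). If $W$ is strictly positive and $\theta$ is the point mass at $x$, then $I_{\rm mis}=I_{\rm obs}+\log(1/p_x)$. By Theorem 5(a), these "exceptional points" of [R] become exponentially deep traps under a suitable prior.
2. Inequalities (7) and (8) are deterministic. The prior enters them only through $\Lambda$, which measures how badly posterior draws fit the data. When $\kappa^*<1$ and the data lie in $\mathcal G$, slow convergence is therefore evidence of a lack of fit.
3. Averaging over $\theta^*$ can be avoided under a weak local condition. Suppose $\kappa^*<1$, fix $p\in\Theta_0$, and suppose that $\nu(|\theta-p|\le2r)\le C\nu(|\theta-p|\le r)$ for all $r>0$. Under $\mathbb P_p$, the quantity $V(\theta)=n\mathrm{KL}(\gamma\|P_\theta^Y)$ is at least $cn|\theta-p|^2-O_P(1)$ everywhere, and is $O_P(1)$ for $|\theta-p|\le n^{-1/2}$. Summing over dyadic shells shows that $e^\Lambda=2\int e^{-(1-\beta)V}d\nu\big/\int e^{-V}d\nu$ is $O_P(1)$. So (8) gives $T\le C\log n+O_P(1)$ under $\mathbb P_p$, even if $p$ is a singular point of the support of $\nu$.

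## 4. The case of an exponential family.

Now let $\mathcal X$ be general, and suppose that

$$P_\theta(dx)=e^{\theta\cdot S(x)-A(\theta)}P_0(dx),\qquad\theta\in\mathbb R^d.$$

Let $\Omega$ be a compact convex set with nonempty interior, contained in the interior of the natural parameter space. Put $A(\theta|y)=\log E_0[e^{\theta\cdot S}|Y=y]$. The missing and observed Fisher information matrices are

$$J_{\rm mis}(\theta)=\mathbb E_\theta\,A''(\theta|Y_1),\qquad J_{\rm obs}(\theta)=A''(\theta)-J_{\rm mis}(\theta).$$

This setting includes normal data with missing coordinates, censored data, and hierarchical models with exponential-family random effects.

**Theorem 8.** *Suppose that $\theta\mapsto P_\theta^Y$ is one-to-one on $\Omega$, and that $J_{\rm obs}$ is positive definite on $\Omega$. Then Theorems 4 and 5 hold for all closed sets $\Theta_0\subseteq\Theta\subseteq\Omega$, with constants depending also on the family and on $\Omega$.*

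**Proof.** The proof of Theorem 4 used finiteness of $\mathcal X$ only through Lemma 6. We verify that lemma, after a bound on moments.

*Moments.* Choose a compact convex neighbourhood $\Omega'$ of $\Omega$, and a polytope inside the interior of the natural parameter space which contains a neighbourhood of $\Omega'$. Given $p\in\Omega$, let $Z(y)$ be the supremum of $|A(\theta|y)-A(p|y)|$ over the polytope.

By convexity, $A(\theta|y)-A(p|y)$ is at most its maximum over the vertices, and at least $(\theta-p)\cdot E_p[S|y]$. Its exponential has $\mathbb P_p$-mean $e^{A(\theta)-A(p)}$. Hence $\mathbb E_p\,e^{cZ}\le C$, uniformly in $p$.

For $\theta\in\Omega'$ we have $E_\theta[e^{c|S|}|y]\le Ce^{2Z(y)}$, and so $E_\theta[|S|^j|y]\le C_j(1+Z(y))^j$. The derivatives of $A(\cdot|y)$ are conditional cumulants of $S$. Thus their suprema over $\Omega'$ have moments of all orders.

*Proof of (i).* Let $M(\theta)=\sum_iA(\theta|Y_i)$, so that the log likelihood is $\ell=M-nA$. With $\beta$ and $s$ as before, set

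$$t(\theta)=\beta\big(\max_\Omega\ell-\ell(\theta)\big).$$

We use a standard argument for likelihood ratio fields (compare [IH]). Put $L_\omega=e^{\ell(\omega)-\ell(\theta)}$ and $U_\omega=1+|\ell'(\omega)/\sqrt n|^{d+1}$. Sobolev's inequality on $\sqrt n\,\Omega$, applied to $L^{\beta/(d+1)}$, gives

$$e^{t(\theta)}\le Cn^{d/2}\int_\Omega L_\omega^\beta\,U_\omega\,d\omega.$$

By Hölder's inequality,

$$\mathbb E_\theta[L_\omega^\beta U_\omega]\le\big(\mathbb E_\omega U_\omega^{2/\beta}\big)^{\beta/2}\big(\mathbb E_\theta L_\omega^{\beta/(2-\beta)}\big)^{1-\beta/2}.$$

The first factor is bounded, because under $\mathbb P_\omega$ the score is a centred i.i.d. sum with all moments. By our two hypotheses and compactness, the Hellinger distance between $P_\omega^Y$ and $P_\theta^Y$ is at least $c|\omega-\theta|$. Since $0<\beta/(2-\beta)<1$, the second factor is therefore at most $e^{-cn|\omega-\theta|^2}$. Integrating over $\omega$ proves (i).

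*Proof of (ii).* Let $\mathcal G$ be the event that, for some $p\in\Theta_0$, both $M'/n$ and $M''/n$ are within $\eta$ of their $\mathbb P_p$-means throughout $\Omega'$. A finite net, the moment bounds and Chebyshev's inequality give $\mathbb P_p(\mathcal G)\ge1-C/n$. On $\mathcal G$, uniformly in $\theta\in\Omega$,

$$t(\theta)/(\beta n)=I_{\rm obs}(p,\theta)+O(\eta).\tag{10}$$

So every $\theta$ with $t(\theta)\le\delta n$ is within $o(1)$ of $p$, and so is a maximizer $\omega$ of $\ell$ over $\Omega$. Near $p$ we have $-\ell''/n=J_{\rm obs}(p)+o(1)$ and $M''/n=J_{\rm mis}(p)+o(1)$. Write $|\cdot|_{\rm obs}$ and $|\cdot|_{\rm mis}$ for the corresponding seminorms. Since $\Omega$ is convex, $\ell'(\omega)\cdot(\theta-\omega)\le0$, and so

$$t(\theta)\ge(\beta-o(1))\,\tfrac n2\,|\theta-\omega|_{\rm obs}^2.$$

The laws $Q_\theta$ form an exponential family with cumulant function $M$. Hence

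$$sD_s(Q_\theta\|Q_{\theta'})=M\big(\theta+s(\theta-\theta')\big)-(1+s)M(\theta)+sM(\theta').\tag{11}$$

Take $Q^r=Q_{(1-r)\theta+r\theta'}$. Taylor's formula in (11) gives

$$D_s(Q^r\|Q^{r'})\le(1+s)(r-r')^2\,\tfrac n2\big(|\theta-\theta'|^2_{\rm mis}+o(1)|\theta-\theta'|^2\big).$$

For $\theta,\theta'\in\Theta$ near $p$, expanding $I_{\rm mis}$ and $I_{\rm obs}$ shows that $|\theta-\theta'|^2_{\rm mis}\le(\kappa+o(1))|\theta-\theta'|^2_{\rm obs}$. The triangle inequality through $\omega$ now gives (ii).

*Proof of (iii).* By (11), $n^{-1}D_s(Q_\theta\|Q_{\theta'})=I_{\rm mis}(p,\theta)+o(1)$ uniformly in $\theta$, as $s,\eta,\delta'\to0$. With (10), this gives (iii) exactly as before.

*The lower bounds.* In Theorem 5(a), the variable $\xi(X)$ is integrable by the moment bounds. By Jensen's inequality, $Ee^{-s\xi(X)}\le C\,\mathbb E_p\,e^{sZ}<\infty$ for small $s$. Nothing more was used there. In Theorem 5(b), the moment bounds give Lyapunov's condition for the central limit theorem. Also (9) follows from

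$$-\log\alpha=\tfrac12M(p_j)+\tfrac12M(\theta_j)-M\big(\tfrac12(p_j+\theta_j)\big).$$

∎

**Remarks.**

1. If $\Theta=\Omega$, then $\kappa=\rho/(1-\rho)$, where $\rho$ is the maximum over $\Theta_0$ of the largest eigenvalue of $(A'')^{-1}J_{\rm mis}$. For a normal mean with known covariance, and coordinates missing completely at random, $I_{\rm obs}$ and $I_{\rm mis}$ are exactly quadratic. Then $\kappa^*=\kappa$, and the threshold is $\rho=\frac12$.

2. In a Gaussian linear model no compactness is needed for the relaxation time. Let $Y=F\theta+Z$ be observed and $G\theta+Z'$ be missing, where $Z,Z'$ are independent standard normal vectors and $F$ has full column rank. Let $\hat\theta$ be the least squares estimate. Apply Lemma 1 with $\tilde Q=Q_{\theta+\theta'-\hat\theta}$ and $u(\theta)=\frac{1+s}2|G(\theta-\hat\theta)|^2$. By (1), for every prior on $\mathbb R^d$,

$$\mathbb E\,\tau\le17\cdot4^{1/s}\prod_j\big(1-(1+s)\kappa_j\big)^{-1/2},$$

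provided that the eigenvalues $\kappa_j$ of $(F^TF)^{-1}G^TG$ are below $1/(1+s)$.

3. Exponential dependence on $d$ cannot be avoided. In the previous remark take $F=I$ and $G=\sqrt\kappa\,I$, for any $\kappa>0$. Let $\nu$ be uniform on a code of unit power whose rate lies strictly between $\frac12\log2$ and $\frac12\log(2+\kappa)$. These are the capacities of the observed and the complete data. By [S], the code can be chosen so that the complete data determine $\theta^*$ with error probability at most $e^{-cd}$, while $\mathbb E\max_\theta\pi(\{\theta\})\to0$. The stationary chain then moves with probability at most $2e^{-cd}$ per step. So $\mathbb E\,d_k\ge1-2ke^{-cd}-o(1)$ as $d\to\infty$.

## 5. The case of a general sample space.

By the last remark, rapid convergence in total variation cannot hold for all priors in high dimension. Nevertheless, below the same threshold, the chain becomes statistically accurate at a speed which does not depend on the dimension.

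Let the $P_\theta$ have positive densities $f_\theta$, and give $\Theta$ the distance $\sup_x|\log(f_\theta(x)/f_{\theta'}(x))|$.

**Theorem 9.** *Suppose that $\Theta$ has diameter at most $b$, and that $I_{\rm mis}\le\kappa^*I_{\rm obs}$ for all pairs in $\Theta$, where $0<\kappa^*<1$. Let $n^{-1/2}\le\epsilon\le1$, and suppose that $\Theta$ can be partitioned into at most $e^{n\epsilon^2}$ measurable cells of diameter at most $\epsilon$. There are $C$ and $\lambda<1$, depending only on $b$ and $\kappa^*$, such that for every prior and every $k\ge1$,*

$$\mathbb E\,\sup_{\theta_0}\Big[\int\mathrm{KL}(P_{\theta^*}\|P_\theta)\,K^k(\theta_0,d\theta)+\frac1n\mathrm{KL}\big(K^k(\theta_0,\cdot)\,\|\,\pi\big)\Big]\le C(\lambda^k+\epsilon^2).$$

*In particular, the bound is $O(\epsilon^2)$ after $O(\log n)$ steps.*

**Proof.** Choose $\eta\in(0,\frac12)$ so that $\lambda=(1+\eta)^2\kappa^*/(1-2\eta)<1$. Passing to marginal or conditional laws at most doubles the distance, so all log likelihood ratios of single observations are bounded by $2b$.

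We first record some facts about laws with bounded log likelihood ratios. We have $\mathrm{KL}(P\|Q)=\int\psi(\log\frac{dP}{dQ})\,dQ$, where $\psi(u)=ue^u-e^u+1$. On bounded sets, $\psi(u)$ is comparable to $u^2$, and $\sqrt\psi$ is Lipschitz. It follows that $\mathrm{KL}(P\|Q)$, $\mathrm{KL}(Q\|P)$ and $\int(\log\frac{dP}{dQ})^2dP$ are comparable. It also follows that, if $P',Q'$ are within distance $2\epsilon$ of $P,Q$, then

$$\mathrm{KL}(P'\|Q')\le(1+\eta)\mathrm{KL}(P\|Q)+C\epsilon^2.\tag{12}$$

Finally, by Taylor's formula, for small $s>0$ depending only on $b$ and $\eta$,

$$\int(dQ/dP)^s\,dP\le\exp\big(-s(1-\eta)\mathrm{KL}(P\|Q)\big).\tag{13}$$

Let $B_1,\dots,B_N$ be the cells, and choose $\theta_j\in B_j$. Condition on $\theta^*=p$, and let $B$ be the cell containing $p$. We shall apply Lemma 3 with

$$t(\theta)=t_j=(1-2\eta)\,n\,I_{\rm obs}(p,\theta_j)\quad\text{for }\theta\in B_j,\qquad\Lambda=\log\int e^t\,d\pi.$$

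We twice use the following maximal inequality. If $E\,e^{s\xi_j}\le1$ for all $j\le N$, then

$$E\max_j\xi_j^+\le s^{-1}\log(N+1)\le Cn\epsilon^2.\tag{14}$$

*Claim 1. $\mathbb E\Lambda\le Cn\epsilon^2$.*

Let $Z_j$ be the integral over $B_j$, against $\nu$, of the observed likelihood ratio of $\theta$ to $p$, and let $Z=\sum_jZ_j$. For cells of positive prior mass, write as in [W]

$$Z_j=\nu(B_j)\prod_i\frac{dm_i}{dP_p^Y}(Y_i).$$

Here $m_i$ is the predictive law of $Y_i$, given the earlier observations, under the prior $\nu(\cdot|B_j)$. It is a mixture over $B_j$, and so is within distance $\epsilon$ of $P^Y_{\theta_j}$. Applying (12) and (13) to one observation at a time gives

$$\mathbb E_pZ_j^s\le\exp(-st_j+Csn\epsilon^2).$$

By (14), $\mathbb E_p\log\sum_je^{t_j}Z_j\le Cn\epsilon^2$. By Jensen's inequality and (12), $-\mathbb E_p\log Z\le-\log\nu(B)+Cn\epsilon^2$. The mean of $-\log\nu(B)$ over $p\sim\nu$ is at most $\log N$. Since $\Lambda=\log\sum_je^{t_j}Z_j-\log Z$, the claim follows.

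*Claim 2. There is $\Xi\ge0$ with $\mathbb E\,\Xi\le Cn\epsilon^2$ such that $\mathrm{KL}(Q_\theta\|Q_{\theta'})\le\lambda t(\theta)+\Xi$ for all $\theta$ and all $\theta'\in B$.*

The variable $c_j=\mathrm{KL}(Q_{\theta_j}\|Q_p)$ is a sum of $n$ i.i.d. terms in $[0,2b]$, and its mean is $nI_{\rm mis}(p,\theta_j)$. So for small $s$, (14) applies to $\xi_j=c_j-(1+\eta)nI_{\rm mis}(p,\theta_j)$. For $\theta\in B_j$ and $\theta'\in B$, inequality (12), applied to each observation, gives

$$\mathrm{KL}(Q_\theta\|Q_{\theta'})\le(1+\eta)c_j+Cn\epsilon^2\le\lambda t_j+2\max_i\xi_i^++Cn\epsilon^2.$$

This proves the claim.

By (1), $-\mathbb E\log\pi(B)$ is the expected entropy of a distribution on $N$ cells, so it is at most $n\epsilon^2$. Also $t\le bn$. Lemma 3 now gives, for every $\theta_0$,

$$H_k\le\lambda^kbn+\frac{\Lambda+\Xi-\log\pi(B)}{1-\lambda}.$$

This bounds the second term in the theorem. For the first, the chain rule, the comparability of the two directions of $\mathrm{KL}$, and (12) give

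$$\mathrm{KL}(P_p\|P_\theta)\le I_{\rm obs}(p,\theta)+CI_{\rm mis}(p,\theta)\le C\big(t(\theta)/n+\epsilon^2\big).$$

Now apply (3). ∎

We conclude with an example, and with the sharpness of the hypothesis.

**Remark.** *Nonparametric imputation.* Let $\Theta$ consist of the densities on $[0,1]^m$ whose logarithms lie in a fixed Hölder ball of smoothness $\alpha$. The partition condition holds for large $n$ with $\epsilon^2$ of order $n^{-2\alpha/(2\alpha+m)}$. This is the minimax rate even when nothing is missing [YB].

Suppose that coordinates are deleted by a known mechanism which leaves each record complete with probability at least $1-\eta$, whatever its value. Since $\psi\ge0$, the complete records alone give $I_{\rm obs}\ge(1-\eta)\mathrm{KL}(P_p\|P_\theta)$. The chain rule then gives $I_{\rm mis}\le C_b\,\eta\,\mathrm{KL}(P_p\|P_\theta)$. So if $\eta$ is below a constant depending only on $b$, Data Augmentation attains this rate, on average over $\theta^*$, in $O(\log n)$ steps for every prior and every starting point.

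In the other direction, the proof of Theorem 5(a) applies unchanged to bounded likelihood ratios. If $I_{\rm mis}>I_{\rm obs}>0$ for even one pair, then some prior keeps the chain at a fixed wrong value for exponentially many steps.
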